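# Error Exponents of Hemispherical Decoding with Balanced Codebooks in Many-Access Gaussian Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study subset recovery over the Gaussian many-access channel with $\beta n$ active users of power $P$ and a shared spherical codebook of size $n^d$, $d>2$. The decoder searches only the hemisphere centered on the observation, or a larger cap converging to it. We optimize over all balanced codebooks, whose normalized codewords have a centroid of norm $o(1/n)$, and count the errors of both filtering and decoding. We prove that error exponent $P/4$ forces the cap to retain all but a vanishing fraction of the codebook. For the exact hemisphere, we determine the optimal exponent when $d$ is not an integer and $\beta$ is below an explicit constant depending on $d$. As $\beta\to0$, it equals $\frac P4\big(1-(2+\sqrt2)\lfloor d\rfloor\beta+o(\beta)\big)$. We also find the limit of the optimal exponent as $d\to\infty$ with $\beta d\in(0,1/2)$ fixed. The converse rests on a sharp extension of Johnson's packing bound from constant-weight codes to arbitrary unit vectors with mean absolute inner product $O(1/n)$.

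## I. Introduction

In massive machine-type communication, many devices share one codebook and the receiver needs only the unordered set of their messages [2]. When the number of active devices grows with the blocklength [3], it is natural to shorten the candidate list before decoding. Mirhosseini [1] proposed to keep only the codewords in a spherical cap centered on the observation and then apply maximum-likelihood (ML) decoding. For uniformly random codewords the exact hemisphere loses a constant fraction of the transmitted words, so [1] enlarges it slightly. That paper states an exponent $P/4$ for the ML stage, counts about half of the unsent words as surviving the filter, and asks how the cap angle should depend on the load $\beta$.

We determine how far this decoder can be improved by choosing the best balanced codebook. Exponent $P/4$ and a halved search space are incompatible: with that overall exponent, the filter removes only a vanishing fraction of the codewords. On the other hand, the exact hemisphere supports exponentially small error whenever $\beta<1$ and $\beta(d-1)<1/2$. The second condition is the recovery threshold for Gaussian codebooks with unrestricted decoding [4]. Our bounds on the hemisphere exponent coincide at low load for non-integer $d$. They also coincide throughout the range below this threshold as $d\to\infty$. No result of [1] is used in the proofs.

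Earlier analyses of correlation thresholding treat Gaussian or incoherent dictionaries, and recover up to order $n/\log n$ words at this codebook size [5], [6]. Our converse must cover every balanced codebook, which requires a new packing bound. Known bounds of order $n^r$ for spherical codes restrict the inner products to finitely many values, possibly together with a negative interval [8], [9]. We restrict only their maximum and their mean absolute value. That mean is at least $1/n$, with equality for orthonormal bases [10], and our bound applies within any constant factor of this minimum.

The proof uses Welch's trace argument [11] and a sampled feature map of Nyström type [12]. The construction starts from superimposed codes [13], the deletion method for sparse hypergraphs [14], and unique-neighbor counting [15].

*Notations*: We write $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. The Gaussian tail function is $Q$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For unit vectors $s_1,\dots,s_M\in\mathbb R^n$, let
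$$G_{mj}=\langle s_m,s_j\rangle,\qquad \bar s=\frac1M\sum_m s_m,\qquad C_n=\max_m\frac nM\sum_j|G_{mj}|.$$
The indices $X,X'$ are uniform on $[M]$ and independent of each other and of everything else.

## II. System Model

Fix $P>0$, $\beta>0$ and $d>2$, and let $M=\lfloor n^d\rfloor$ and $K=\lfloor\beta n\rfloor$. The codewords are $\sqrt{nP}\,s_m$, $m\in[M]$, where the $s_m$ are deterministic unit vectors. The transmitted set $\mathcal S$ is a uniformly random $K$-subset of $[M]$. After division by $\sqrt{nP}$, the channel output is
$$y=y_0+z,\qquad y_0=\sum_{m\in\mathcal S}s_m,\qquad z\sim\mathcal N\big(0,I_n/(nP)\big),$$
with $z$ independent of $\mathcal S$.

For a deterministic sequence $0\le a_n=o(\sqrt n)$, the pre-filter of [1] retains
$$\hat{\mathcal H}_n=\big\{m:\langle s_m,\,y/\|y\|\rangle\ge-a_n/\sqrt n\big\}.$$
The choice $a_n=0$ gives the hemisphere. A *cap decoder* is any rule that outputs a set $\hat{\mathcal S}\subseteq\hat{\mathcal H}_n$ of size at most $K$. Its per-user probability of error and its exponent are
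$$\mathrm{PUPE}=\frac{\mathbb E|\mathcal S\setminus\hat{\mathcal S}|}{K},\qquad E=\liminf_{n\to\infty}-\frac1n\ln\mathrm{PUPE}.$$

**Definition 1** (*Balanced codebooks*). A sequence of codebooks is balanced if $\|\bar s\|=o(1/n)$. We denote by $E_a(\beta,d)$ the supremum of $E$ over balanced codebooks and cap decoders with $a_n\equiv a$.

Some such normalization is needed, because a component common to all codewords can place the whole codebook in the hemisphere. The ensemble of [1] is balanced with high probability, since $\mathbb E\|\bar s\|^2=1/M$ and $d>2$. Note that $E_a\ge E_0$.

## III. Spherical Codes with Small Mean Correlation

**Definition 2** (*Profile*). A profile is a finite sequence $f_1\ge\dots\ge f_q>0$ with $\sum_i f_i^2=1$, extended by zeros. It is *flat* if its $q$ entries are equal. For an integer $r\ge1$, let
$$\mu_r(f)=\sum_{i\le r}f_i^2,\qquad k(f)=\Big(\sum_if_i\Big)^2,\qquad \Lambda_r(\mu)=\inf\{k(f):\mu_r(f)\le\mu\}.$$

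Every profile satisfies
$$k(f)\ge r\,\lambda(\mu_r(f)),\qquad \lambda(\mu)=\begin{cases}1/\mu,&\mu\le1/2,\\ 4(1-\mu),&\mu\ge1/2.\end{cases}\tag{1}$$
This is trivial if $q\le r$. Otherwise, with $\mu=\mu_r(f)$, we have $\sum_if_i\ge rf_r+(1-\mu)/f_r$, and we minimize over $0<f_r\le\sqrt{\mu/r}$. Flat profiles then show that $\Lambda_r(r/k)=k$ for every integer $k\ge2r$.

**Theorem 1** (*Johnson's bound* [7]). A family of $k$-subsets of $[n]$ in which any two share fewer than $r\le k$ elements has at most $\binom nr/\binom kr$ members.

Normalized indicators of evenly spread $k$-subsets have mean inner product $k/n$. This one consequence of sparsity is enough to force a bound of the same order.

**Theorem 2.** Fix an integer $r\ge1$ and reals $k\ge1$ and $\mu\in(0,1)$. Let $M^*(n)$ be the largest number $M$ of unit vectors in $\mathbb R^n$ with
$$\max_{m\ne j}G_{mj}\le\mu,\qquad \frac1{M^2}\sum_{m,j}|G_{mj}|\le\frac kn.$$
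If $k<\Lambda_r(\mu)$, then $M^*(n)=O(n^r)$. If $k>\Lambda_r(\mu)$, then $M^*(n)=\Omega(n^{r+1})$.

*Proof.* In outline, a linear contraction into $O(n)$ coordinates makes most codewords nearly sparse. Grouping the coordinates that often occur together splits each codeword into orthogonal pieces, whose norms nearly form a profile $f$. Each piece has only $O(n)$ possible supports, so the pigeonhole principle bounds $\mu_r(f)$. A trace inequality bounds $k(f)$. Appendix A contains the full argument. ∎

## IV. Geometric Decoding

The exponents are governed by
$$J_{a,r}(f)=\min\Big\{\frac P4\big(1-\mu_r(f)\big),\ \frac P2\big(1+a\sqrt\beta-\beta k(f)\big)_+^2\Big\}.$$
The first term comes from confusing two codewords. The second comes from a transmitted word leaving the cap.

**Theorem 3.** For all $a\ge0$, $\beta>0$ and integers $1\le r<d$,
$$E_a(\beta,d)\le\sup_fJ_{a,r}(f)\le\frac P4\Big(1-\min\Big\{\frac12,\frac{r\beta}{1+a\sqrt\beta}\Big\}\Big).$$

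*Proof.* In outline, the other users can avoid all words strongly correlated with a transmitted word at a subexponential cost in probability. By balance, their interference is then negative on average. An exponentially reliable filter therefore requires small mean correlation, and the packing bound supplies two close codewords. Appendix B contains the full argument. ∎

Thus exponent $P/4$ requires $a_n\to\infty$. It also makes the filter ineffective.

**Theorem 4.** Suppose that a balanced codebook sequence and a cap decoder with $0\le a_n=o(\sqrt n)$ have exponent $P/4$. Then $a_n\to\infty$ and $\mathbb E|\hat{\mathcal H}_n|/M\to1$.

*Proof.* A typical score $\langle s_m,y\rangle$ is $o(a_n)$, while the threshold is close to $-a_n\sqrt\beta$. Appendix C contains the full argument. ∎

We next show that the exact hemisphere suffices for a suitable codebook.

**Theorem 5.** Let $\beta(d-1)<1/2$, let $r>d-1$ be an integer, and let $f$ be a profile with
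$$1-\mu_r(f)\ge(r+2)f_{r+1}^2.\tag{2}$$
Then $E_0(\beta,d)\ge J_{0,r}(f)$. If (2) is strict and $J_{0,r}(f)>0$, an exponent of at least $J_{0,r}(f)$ is attained with
$$\frac{\mathbb E|\hat{\mathcal H}_n|}M\le\mathbb P\Big[\sum_{i\le q}f_i^2\,\Pi_i\ge\beta k(f)\Big]+o(1),\tag{3}$$
where the $\Pi_i$ are independent Poisson variables with means $\beta\sqrt{k(f)}/f_i$.

*Proof.* In outline, we take sparse nonnegative words with amplitudes $f$ and add a faint nonnegative layer that separates distant subsets. We then subtract the centroid. All inner products are at least $-(k(f)+o(1))/n$, which limits the interference for every transmitted set. Appendix D contains the full argument. ∎

For a flat profile with $k$ entries, the probability in (3) is $\mathbb P[\mathrm{Poi}(\beta k^2)\ge\beta k^2]$. It tends to $1/2$ as $\beta k^2\to\infty$.

A profile with one large entry and $2r+1$ equal tiny entries satisfies (2) and has $k(f)$ close to $1$. Hence $E_0>0$ whenever $\beta<1$ and $\beta(d-1)<1/2$. Theorem 3 gives $E_0=0$ for $\beta\ge1$. The achievable range exceeds the condition $\beta\le1/(2d)$ stated in [1], which counts ordered tuples of messages rather than subsets.

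## V. Per-User Error Exponents

We now combine the two bounds.

**Theorem 6.** Let $d>2$ be a non-integer, let $r=\lfloor d\rfloor$, and define
$$\beta_k=\frac1k\Big(1-\sqrt{\frac{k-r}{2k}}\Big).$$

1. If $0<\beta\le\beta_{2r+2}$, then $E_0(\beta,d)=\sup_fJ_{0,r}(f)$.
2. For every integer $k\ge2r+2$, we have $E_0(\beta_k,d)=\frac P4(1-r/k)$.
3. For every fixed $a\ge0$, as $\beta\to0$,
$$E_a(\beta,d)=\frac P4\Big(1-(2+\sqrt2)\,r\beta+o(\beta)\Big).$$

*Proof.* The sequence $\beta_k$ decreases, and $\beta_{2r+2}(d-1)<1/2$. For $k\ge 2r+2$ and $\beta\le\beta_k$, the flat profile with $k$ entries satisfies (2) and has $J_{0,r}=\frac P4(1-r/k)$.

For part 1, any profile at least as good as the flat one with $2r+2$ entries has $\mu_r(f)\le r/(2r+2)$. Then $f_{r+1}^2\le1/(2r+2)$, so (2) holds. Theorems 3 and 5 therefore coincide.

For part 2, the two terms of $J_{0,r}$ are equal for the flat profile at $\beta=\beta_k$. A better profile would have both $\mu_r(f)<r/k$ and $k(f)<k$, contradicting (1).

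For part 3, the flat profile with $k=\lfloor(1-2^{-1/2})/\beta\rfloor$ gives the lower bound. Any profile whose value $J_{a,r}$ is at least this large has $\mu_r(f)=o(1)$ and $\beta k(f)\le1-2^{-1/2}+o(1)$. By (1), $\mu_r(f)\ge r/k(f)\ge(2+\sqrt2-o(1))r\beta$. ∎

For example, if $2<d<3$ and $\beta=(1-3^{-1/2})/6\approx0.0704$, the optimal hemisphere exponent is exactly $P/6$.

**Theorem 7.** Fix $a\ge0$ and $R\in(0,1/2)$. Then
$$\lim_{d\to\infty}E_a(R/d,d)=\frac{Px^2}2,$$
where $x\in(0,2^{-1/2})$ is the unique solution of $1-x=R\,\lambda(1-2x^2)$. Explicitly, $R=(1-x)(1-2x^2)$ with $x\ge1/2$ when $R\le1/4$, and $R=(1-x)/(8x^2)$ when $R\ge1/4$.

*Proof.* The left side of the equation decreases in $x$, and the right side increases continuously from $0$ to $\infty$. So the solution exists and is unique.

For the upper bound, take $r=\lceil d\rceil-1$ and fix $x'\in(x,2^{-1/2})$. If $J_{a,r}(f)\ge Px'^2/2$, then $\mu_r(f)\le1-2x'^2$, and (1) gives
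$$1+a\sqrt\beta-x'\ge\beta r\,\lambda(1-2x'^2).$$
This fails for large $d$, because $\beta\to0$ and $\beta r\to R$. Now apply Theorem 3.

For the lower bound, take $r=\lfloor d\rfloor$ and $\mu=1-2x^2$. If $\mu<1/2$, use the flat profile with $\lceil r/\mu\rceil$ entries. If $\mu\ge1/2$, use one leading entry followed by $2r+1$ entries equal to $\sqrt{(1-\mu)/(r+2)}$. For large $d$, both choices satisfy (2), $\mu_r(f)\le\mu$ and $k(f)=(\lambda(\mu)+o(1))r$. Theorem 5 completes the proof. ∎

## VI. Conclusion

With a balanced codebook, the cap decoder cannot have exponent $P/4$ and also discard a constant fraction of the codewords. We determined the optimal hemisphere exponent at low load for non-integer $d$, and its limit as $d\to\infty$ for every fixed $\beta d\in(0,1/2)$. At finite $d$, we have only bounds for integer $d$, for higher loads, and for $a>0$. Closing these gaps, and treating cap angles that depend on the observation, remain open.

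## Appendix A: Proof of Theorem 2

**Lemma 1** (*Sparse coordinates*). For $C\ge1$ and $\epsilon\in(0,1)$ there is $L=L(C,\epsilon)$ with the following property. If $C_n\le C$, there are a linear map $\Phi:\mathbb R^n\to\mathbb R^N$ with $N\le Ln$ and $\|\Phi\|\le1$, and sets $I_m\subseteq[N]$ of size at most $L$, such that
$$\max_i\mathbb P[i\in I_X]\le\frac Ln,\qquad \mathbb E\sum_{i\in I_X}(\Phi s_X)_i^2\ge1-\epsilon.$$

*Proof.* Let $\Sigma=\mathbb E\,s_Xs_X^\top$ and $T=\lceil36/\epsilon^2\rceil$. Draw independent uniform indices $X_1,\dots,X_{Tn}$, and put $\Gamma_0=T^{-1}\sum_is_{X_i}s_{X_i}^\top$. Then $\mathbb E\|\Gamma_0-n\Sigma\|_F^2\le n/T$, so $\mathbb E\|\Gamma_0-n\Sigma\|_*\le n/\sqrt T$.

Given $X_i$, the sum $T^{-1}\sum_{i'\ne i}|G_{X_iX_{i'}}|$ has mean at most $C$ and variance at most $C/T$. Delete $i$ if this sum exceeds $2C$. By Chebyshev's inequality, this has probability at most $1/T$.

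Let $V$ have the $N$ remaining vectors $s_{X_i}/\sqrt T$ as columns, and let $\Gamma=VV^\top$. The deletions cost at most $n/T$ in expected trace norm. We may therefore fix an outcome with
$$\|\Gamma-n\Sigma\|_*\le2n/\sqrt T\le\epsilon n/3.$$
The matrix $H=V^\top V$ has absolute row sums at most $3C$. Hence the spectrum of $\Gamma$ lies in $[0,3C]$.

By approximating $(t+\epsilon/6)^{-1/2}$ uniformly, choose a polynomial $\psi$, depending only on $C$ and $\epsilon$, such that
$$t\psi(t)^2\le1,\qquad t\big(1-t\psi(t)^2\big)\le\epsilon/3\qquad(0\le t\le3C).$$
Set $\Phi=V^\top\psi(\Gamma)=\psi(H)V^\top$ and $D=I-\Phi^\top\Phi=I-\Gamma\psi(\Gamma)^2$. Then $0\preceq D\preceq I$, so $\|\Phi\|\le1$, and
$$1-\mathbb E\|\Phi s_X\|^2=\operatorname{tr}(\Sigma D)\le\frac1n\operatorname{tr}(\Gamma D)+\frac\epsilon3\le\frac{2\epsilon}3.$$

Each coordinate of $V^\top s_X$ has mean absolute value at most $C/n$. The absolute row sums of $\psi(H)$ are bounded in terms of $C$ and $\epsilon$. Hence $\mathbb E|(\Phi s_X)_i|\le C'/n$ for some $C'=C'(C,\epsilon)$.

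Let $\gamma=\epsilon/(3TC')$ and $I_m=\{i:|(\Phi s_m)_i|\ge\gamma\}$. Then $|I_m|\le\gamma^{-2}$ and $\mathbb P[i\in I_X]\le C'/(\gamma n)$. The expected energy outside $I_X$ is at most $\gamma TC'=\epsilon/3$. ∎

**Lemma 2.** Fix $r\ge1$, $\mu\in(0,1)$ and $k>0$. Consider codes, for infinitely many $n$, with $M/n^r\to\infty$, $\max_{m\ne j}G_{mj}\le\mu$ and $C_n=O(1)$. Suppose that for every fixed $\delta>0$,
$$\limsup_n\ n\,\mathbb E\big[|G_{XX'}|\,\mathbf 1\{|G_{XX'}|>\delta\}\big]\le k.$$
Then $\Lambda_r(\mu)\le k$.

*Proof.* Fix a small $\epsilon>0$, apply Lemma 1, and put $\eta=\epsilon/L^3$. Join distinct coordinates $i,i'\in[N]$ by an edge if $\mathbb P[i,i'\in I_X]\ge\eta/n$. Since $\sum_{i'}\mathbb P[i,i'\in I_X]\le L^2/n$, every degree is at most $L^2/\eta$. The graph therefore has $O(n)$ connected vertex sets of size at most $L$.

Split $I_m$ into the components of the subgraph it induces. Let $v_{m,1},v_{m,2},\dots$ be the restrictions of $\Phi s_m$ to these components, ordered so that their norms satisfy $g_{m,1}\ge g_{m,2}\ge\dots>0$. We call them the pieces of word $m$.

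*Total energy.* By Markov's inequality, at least a fraction $1-\sqrt\epsilon$ of the words satisfy
$$1-\sqrt\epsilon\le\sum_lg_{m,l}^2\le1.\tag{4}$$

*The largest $r$ pieces.* Let $e_m=\sum_{l\le r}g_{m,l}^2$. The union of the supports of these pieces takes $O(n^r)$ values. Take an $\epsilon$-net of the unit sphere on each such support. This gives $O(n^r)$ unit vectors, and each word with $e_m>0$ has $\langle\Phi^\top h,s_m\rangle\ge(1-\epsilon)\sqrt{e_m}$ for one of them, say $h$.

Suppose that $t$ words satisfy $\langle\Phi^\top h,s_m\rangle\ge\sqrt{\mu+\epsilon}$ for the same $h$. The squared norm of their average is at least $\mu+\epsilon$ and at most $\mu+1/t$, so $t\le1/\epsilon$. Thus all but $O(n^r)=o(M)$ words satisfy
$$e_m\le\frac{\mu+\epsilon}{(1-\epsilon)^2}.\tag{5}$$

*The sum of the norms.* Let $w_m=\sum_lv_{m,l}/g_{m,l}$ and $W=\mathbb E\,s_Xw_X^\top$. Since $\|\Phi\|_F^2\le n$,
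$$\Big(\mathbb E\sum_lg_{X,l}\Big)^2=\big(\operatorname{tr}\Phi W\big)^2\le n\|W\|_F^2=n\,\mathbb E\big[G_{XX'}\langle w_X,w_{X'}\rangle\big].\tag{6}$$

The set $I_X\cap I_{X'}$ is nonempty with probability at most $L^2/n$. It contains two nonadjacent coordinates with probability at most $L^2\eta/n$, and in that case we use $|\langle w_X,w_{X'}\rangle|\le L$. In the remaining nonempty case it is a clique. It then lies in a single component of each word, so $|\langle w_X,w_{X'}\rangle|\le1$.

With $\delta=\epsilon/L^2$, the right side of (6) is therefore at most
$$n\,\mathbb E\big[|G_{XX'}|\mathbf 1\{|G_{XX'}|>\delta\}\big]+\delta L^2+L^3\eta\le k+3\epsilon$$
for large $n$.

*Extracting a profile.* Some word satisfies (4), (5) and $\sum_lg_{m,l}\le\sqrt{k+3\epsilon}/(1-2\sqrt\epsilon)$. Normalize its sequence of norms. Since $\epsilon$ was arbitrary, for every $\xi>0$ there is a profile with $\mu_r(f)\le\mu+\xi$ and $k(f)\le k+\xi$.

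For this profile, $1-\mu-\xi\le\sum_{i>r}f_i^2\le f_r\sqrt{k+\xi}$. Hence $f_r\ge\sqrt{\xi/\mu}$ for small $\xi$. Insert one entry $\sqrt{\xi/\mu}$ and renormalize. The new profile $f'$ has
$$\mu_r(f')\le\frac{\mu+\xi}{1+\xi/\mu}=\mu,\qquad k(f')\le\big(\sqrt{k+\xi}+\sqrt{\xi/\mu}\big)^2.$$
Let $\xi\to0$. ∎

*Upper bound in Theorem 2.* Suppose that $M^*(n)/n^r\to\infty$ along a subsequence. Fix $C>k$ and delete the words with $\frac nM\sum_j|G_{mj}|>C$. They form at most a fraction $k/C$ of the code. Lemma 2 applies to the rest and gives $\Lambda_r(\mu)\le k(1-k/C)^{-2}$. Letting $C\to\infty$ contradicts $k<\Lambda_r(\mu)$.

*Lower bound in Theorem 2.* Choose $f$ and $k'$ with $\mu_r(f)\le\mu$ and $k(f)<k'<k$. Split the coordinates into $q$ blocks of sizes $n_i\sim nf_i/\sqrt{k(f)}$. Form a random word by placing $f_i$ at one uniform position of block $i$, for each $i$.

Two independent words have mean inner product $\sum_if_i^2/n_i\sim k(f)/n$. They share more than $r$ positions with probability $O(n^{-r-1})$.

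Draw $M=\lfloor cn^{r+1}\rfloor$ words. By Markov's inequality, their mean inner product is at most $k'/n$ with probability at least $1-k(f)/k'-o(1)$. At most $\sqrt c\,M$ pairs share more than $r$ positions, except with probability $O(\sqrt c)$. For small $c$, some outcome has both properties.

Delete one word from each such pair. Distinct remaining words have inner product at most $\mu$, and the mean is at most $k'(1-\sqrt c)^{-2}/n\le k/n$. ∎

## Appendix B: Proof of Theorem 3

**Lemma 3.** If a decoder has exponent $E$ and $E'<E$, then $\max_{m\ne j}G_{mj}\le1-4E'/P$ for large $n$. In particular, $E\le P/4$.

*Proof.* Exactly one of $m,j$ is transmitted with probability at least $1/M$. On this event, reveal the other transmitted words. This leaves a binary Gaussian test with equal priors. Any wrong output misses a transmitted word, so
$$\mathrm{PUPE}\ge\frac1{KM}\,Q\Big(\sqrt{nP(1-G_{mj})/2}\Big).$$
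This proves the first claim. The second follows from $\max_{m\ne j}G_{mj}\ge-1/(M-1)$. ∎

**Lemma 4.** Suppose that a balanced codebook sequence and a cap decoder have exponent $E>0$. Then $C_n=O(1+a_n^2)$. If $a_n\equiv a$, then for every fixed $\delta>0$,
$$\limsup_n\max_m\frac nM\sum_j|G_{mj}|\mathbf 1\{|G_{mj}|>\delta\}\le\frac{1+a\sqrt\beta-\sqrt{2E/P}}\beta.\tag{7}$$

*Proof.* Let $F_m(y)=\langle s_m,y\rangle+a_n\|y\|/\sqrt n$. The filter drops $m$ when $F_m(y)<0$. Thus for every $m$,
$$\mathrm{PUPE}\ge M^{-1}\,\mathbb P[F_m(y)<0\mid m\in\mathcal S].\tag{8}$$
Fix an integer $t\ge0$ and reals $\eta\in(0,1/2]$ and $\rho\ge0$ with
$$-\beta\ln(1-\eta)+P\rho^2/2<E.\tag{9}$$
Take disjoint sets $\mathcal A,\mathcal B\subseteq[M]\setminus\{m\}$ with $|\mathcal A|\le t$ and $|\mathcal B|\le\eta M$. Let $\mathcal D$ be the event that $\mathcal S$ contains $\mathcal A\cup\{m\}$ and avoids $\mathcal B$. Then
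$$\mathbb P[\mathcal D\mid m\in\mathcal S]\ge M^{-t}(1-\eta-o(1))^K.$$

We claim that $\mathbb E[F_m(y_0)\mid\mathcal D]\ge\rho$ for large $n$, uniformly in $m,\mathcal A,\mathcal B$. Suppose this fails for infinitely many $n$. Choose $\xi>0$ so that (9) holds with $\rho+2\xi$ in place of $\rho$. Since $F_m(y_0)\ge-K$, Markov's inequality gives
$$\mathbb P[F_m(y_0)<\rho+\xi\mid\mathcal D]\ge\frac{\xi}{K+\rho+\xi}.$$
Independently, with probability $e^{-nP(\rho+2\xi)^2/2-o(n)}$, we have $\langle s_m,z\rangle\in[-\rho-3\xi,-\rho-2\xi]$ and the orthogonal part of $z$ has norm at most $2/\sqrt P$. On both events, $F_m(y)\le-\xi+O(a_n/\sqrt n)<0$. By (8), the exponent is then less than $E$. This contradiction proves the claim.

We next bound the conditional mean from above. Given $\mathcal D$, each unconstrained word is transmitted with probability
$$\kappa=\frac{K-1-|\mathcal A|}{M-1-|\mathcal A|-|\mathcal B|},\qquad (1-o(1))\frac KM\le\kappa\le\frac{3K}M.$$
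By balance, up to a vector of norm $o(1)$,
$$\mathbb E[y_0\mid\mathcal D]=s_m+\sum_{j\in\mathcal A}s_j-\kappa\sum_{j\in\mathcal B}s_j.$$
The conditional covariance of $y_0$ has trace at most $K$, since the sampling is without replacement. Also, $\|\sum_{j\in\mathcal B}s_j\|^2\le|\mathcal B|MC_n/n$. The claim therefore yields
$$\rho+\kappa\sum_{j\in\mathcal B}G_{mj}\le1+\sum_{j\in\mathcal A}G_{mj}+a_n\sqrt\beta+3\beta a_n\sqrt{\frac{C_n|\mathcal B|}M}+o(1).\tag{10}$$
We apply (10) three times.

First, take $\rho=0$, $\mathcal A=\emptyset$, and a row $m$ attaining $C_n$. By balance, its positive off-diagonal entries sum to $\frac M{2n}(C_n+o(1))$. Let $\mathcal B$ index the $\lfloor\eta M\rfloor$ largest of them, or all of them if there are fewer. Then
$$\beta\eta C_n/5\le1+a_n\sqrt\beta+3\beta a_n\sqrt{C_n}+o(1),$$
so $C_n=O(1+a_n^2)$.

Second, let $a_n\equiv a$, $\mathcal A=\emptyset$ and $\mathcal B=\{j\ne m:G_{mj}>\delta\}$. Now $|\mathcal B|/M\le C_n/(\delta n)\to0$. We may thus take $\eta$ arbitrarily small and $\rho$ arbitrarily close to $\sqrt{2E/P}$. This proves (7) for the positive off-diagonal entries.

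Third, take $\mathcal B=\emptyset$, $\rho=0$ and $t=\lceil(2+a\sqrt\beta)/\delta\rceil$. By (10), no row has $t$ entries below $-\delta$. Such entries and the diagonal therefore contribute $O(n/M)=o(1)$ to (7). ∎

To prove Theorem 3, consider a scheme with exponent $E>0$. Let $0<E'<E$ and $\mu=1-4E'/P\in(0,1)$. Lemmas 3 and 4 verify the hypotheses of Lemma 2, so
$$\beta\Lambda_r(\mu)\le1+a\sqrt\beta-\sqrt{2E/P}<1+a\sqrt\beta-\sqrt{2E'/P}.$$
Hence some profile has $J_{a,r}(f)\ge E'$. Letting $E'\uparrow E$ gives the first inequality.

Finally, $J_{a,r}(f)>0$ requires $\beta k(f)<1+a\sqrt\beta$. By (1), either $\mu_r(f)\ge1/2$ or $\mu_r(f)\ge r/k(f)$. This gives the second inequality. ∎

## Appendix C: Proof of Theorem 4

Appendix B applies equally along any subsequence of blocklengths. If $a_n\le a$ along a subsequence, the decoder is a cap decoder with parameter $a$ there, and its exponent is below $P/4$. Hence $a_n\to\infty$.

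Lemma 3 gives $\max_{m\ne j}G_{mj}\le o(1)$. Fix $\delta>0$. If $t$ words have $G_{mj}<-\delta$, the squared norm of their average lies between $\delta^2$ and $1/t+o(1)$. So $t\le2/\delta^2$ for large $n$, and
$$g_n:=\mathbb E\,G_{XX'}^2\le\frac{\delta C_n}n+\frac{1+2/\delta^2}M.$$
Since $\delta$ is arbitrary, Lemma 4 gives $g_n=o(a_n^2/n)$. In particular, $g_n\to0$.

Replace $\mathcal S$ by $K$ independent uniform indices. This changes probabilities by at most $K^2/M\to0$. Expanding the squares gives
$$\mathbb E\langle s_X,y\rangle^2\le Kg_n+K^2\|\bar s\|^2+\frac1{nP}=o(a_n^2),$$
$$\mathbb E\big(\|y_0\|^2-K\big)^2\le2K^2g_n+4K^3\|\bar s\|^2+K^4\|\bar s\|^4=o(K^2).$$
Thus $\langle s_X,y\rangle/a_n\to0$ and $\|y\|/\sqrt n\to\sqrt\beta$ in probability. It follows that $\mathbb P[X\in\hat{\mathcal H}_n]\to1$. ∎

## Appendix D: Proof of Theorem 5

Write $\mu=\mu_r(f)$, $k=k(f)$ and $\nu=\ln n$. We may assume $J_{0,r}(f)>0$, so that $\mu<1$ and $\beta k<1$. We may also assume that (2) is strict. Indeed, appending a tiny entry and renormalizing makes it strict and changes $J_{0,r}$ arbitrarily little.

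### 1) Random words

Reserve $\lceil n/\ln\nu\rceil$ coordinates. Split the other $N=(1-o(1))n$ coordinates into $q$ blocks of sizes $n_i\sim nf_i/\sqrt k$. With $\delta=2/\nu$, draw $M'=\lceil M(1+1/\nu)\rceil$ independent words
$$v_m=(1-\delta)b_m+u_m+o_m$$
as follows.

- The vector $b_m$ has the entry $f_i$ at one uniform position of block $i$, independently for each $i$.
- Independently, each unreserved coordinate of $u_m$ is uniform on $[0,\nu^{-5}]$ with probability $p=\nu^4/n$. All its other coordinates are zero.
- The vector $o_m$ is supported on one uniform reserved position. Its value there is $(1-\|(1-\delta)b_m+u_m\|^2)_+^{1/2}$, which is at most $\sqrt{2\delta}$.

The following four properties hold with probability tending to one.

**(P1)** *Every word has $\|u_m\|_1\le\delta$. Consequently $\|v_m\|=1$ and $\|v_m\|_1=\sqrt k+o(1)$.*

By Chernoff's bound, $u_m$ has more than $2\nu^4$ nonzero entries with probability at most $e^{-\nu^4/3}$. Take a union bound over $m$.

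**(P2)** *Every coordinate of the average of the $M'$ words is at most $(\sqrt k+o(1))/n$.*

The means satisfy this bound, and the variances are $O(1/(nM))$. By Chebyshev's inequality, some coordinate deviates by $1/(n\nu)$ with probability $O(n^2\nu^2/M)\to0$.

**(P3)** *Call a set of $t$ words, $2\le t\le2\nu^7$, crowded if the supports of their vectors $b_m$ cover at most $qt-(r+1)(t-1)$ coordinates. There are at most $M/\nu$ crowded sets.*

Expose the $qt$ positions one at a time. Each repeats an earlier one with probability at most $t/\min_in_i$. The expected number of crowded sets is thus at most
$$\sum_{2\le t\le2\nu^7}M'^{\,t}\,2^{qt}\Big(\frac t{\min_in_i}\Big)^{(r+1)(t-1)}=O\big(M^2(\nu^7/n)^{r+1}\big)=o(M/\nu),$$
because $d<r+1$.

For disjoint sets $\mathcal A,\mathcal B\subseteq[M']$ of common size $\ell$, write $\Delta=\sum_{\mathcal A}v_m-\sum_{\mathcal B}v_m$. Call a $K$-set $\mathcal S$ *bad* if $\|\Delta\|^2\le\sqrt\nu$ for some $\mathcal A\subseteq\mathcal S$ and $\mathcal B\subseteq[M']\setminus\mathcal S$ with $\ell\ge\nu^7$.

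**(P4)** *For some $c>0$, at most a fraction $n^{-cn}$ of the $K$-subsets of $[M']$ are bad.*

Condition on all the $b_m$. The unreserved coordinates of $\Delta$ are then independent. With probability at least $1-e^{-p\ell}$, such a coordinate contains a uniform summand and has conditional density at most $\nu^5$. Applying Markov's inequality to $e^{-\sigma\|\Delta\|^2}$ gives, for $\sigma\ge\pi\nu^{10}$,
$$\mathbb P\big[\|\Delta\|^2\le\sqrt\nu\big]\le e^{\sigma\sqrt\nu}\Big(e^{-p\ell}+(1-e^{-p\ell})\,\nu^5\sqrt{\pi/\sigma}\Big)^N.\tag{11}$$

For $\nu^7\le\ell\le n/\nu^2$, take $\sigma=4\pi\nu^{10}$. Since $\min\{\ell\nu^4,n\}\ge\max\{\nu^{11},\ell\nu^2\}$, the bound (11) is at most
$$\exp\Big(4\pi\nu^{21/2}-\tfrac15\min\{\ell\nu^4,n\}\Big)\le e^{-\ell\nu^2/10}$$
for large $n$. There are $e^{O(\ell\nu)}$ choices of $(\mathcal A,\mathcal B)$. So with probability tending to one, no pair in this range has $\|\Delta\|^2\le\sqrt\nu$.

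For $\ell>n/\nu^2$, take $\sigma=n$. Then (11) is at most $n^{-(1/2-o(1))n}$. A given $K$-set has at most $\binom{M'}K=n^{(\beta(d-1)+o(1))n}$ competitors. Since $\beta(d-1)<1/2$, a union bound and Markov's inequality give (P4).

### 2) Deletion and centering

Fix an outcome satisfying (P1)–(P4). Delete one word from each crowded set, and keep $M$ of the remaining words. Since $\binom{M'}K/\binom MK=e^{o(n)}$, the transmitted set is bad with probability $e^{-\omega(n)}$.

Let $\bar v$ be the average of the kept words, and let $c_m=\langle v_m,\bar v\rangle$. By (P1) and (P2),
$$0\le c_m\le\frac{k+o(1)}n,\qquad \mathbb E\,c_X=\|\bar v\|^2\ge\frac{\|\bar v\|_1^2}n=\frac{k-o(1)}n.$$
It follows that
$$\mathbb E|c_X-k/n|=o(1/n).\tag{12}$$
Define the unit vectors
$$s_m=\alpha_m(v_m-\bar v),\qquad \alpha_m=(1-2c_m+\|\bar v\|^2)^{-1/2}=1+O(1/n).$$
Put $\alpha=(1-2k/n+\|\bar v\|^2)^{-1/2}$. Then $\bar s=\mathbb E[(\alpha_X-\alpha)(v_X-\bar v)]$, which has norm $o(1/n)$ by (12). So the codebook is balanced. Since $\langle v_m,v_j\rangle\ge0$, we also have
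$$G_{mj}\ge-\frac{k+o(1)}n\qquad\text{for all }m,j.\tag{13}$$
Finally, $\sum_{\mathcal A}s_m-\sum_{\mathcal B}s_m$ differs from $\Delta$ by a vector of norm $O(\ell/n)$.

### 3) Distances between nearby subsets

Let $\mathcal A$ and $\mathcal B$ consist of kept words, with $1\le\ell<\nu^7$, and put $t=2\ell$. Let $t_i\le t$ count the words of $\mathcal A\cup\mathcal B$ that share their position in block $i$ with another of these words. The set is not crowded, so
$$\sum_it_i\le2\big((r+1)(t-1)-1\big).$$
Let $h$ be the restriction of $\sum_{\mathcal A}b_m-\sum_{\mathcal B}b_m$ to the positions used exactly once. Then
$$\begin{aligned}\|h\|^2=t-\sum_it_if_i^2&\ge t-t\sum_{i\le r}(f_i^2-f_{r+1}^2)-f_{r+1}^2\sum_it_i\\&\ge2(1-\mu)+(t-2)\big(1-\mu-(r+2)f_{r+1}^2\big).\end{aligned}$$
As (2) is strict, $\|h\|^2\ge2(1-\mu)$ and $\|h\|^2=\Omega(t)$. By (P1) and $\|h\|_\infty\le1$,
$$\langle\Delta,h\rangle\ge(1-\delta)\|h\|^2-t\delta=(1-o(1))\|h\|^2.$$
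The Cauchy–Schwarz inequality gives
$$\|\Delta\|^2\ge2(1-\mu)-o(1).\tag{14}$$

### 4) Error probability

Use ML decoding over the $K$-subsets of the hemisphere, and output the empty set if there are none. If $\mathcal S$ is not bad, an error requires one of three events.

- *A transmitted word leaves the hemisphere.* By (13), $\langle s_m,y\rangle\ge1-\beta k-o(1)+\langle s_m,z\rangle$ for every $m\in\mathcal S$. The event has probability at most $Ke^{-nP(1-\beta k-o(1))^2/2}$.
- *A competitor with $\ell<\nu^7$ is at least as likely as $\mathcal S$.* There are $e^{O(\nu^8)}$ such competitors. By (14), each has this property with probability at most $e^{-nP(1-\mu-o(1))/4}$.
- *A competitor with $\ell\ge\nu^7$ is at least as likely as $\mathcal S$.* This requires $\|z\|\ge\nu^{1/4}/2-O(1)$, which has probability $e^{-\omega(n)}$.

The exponent is therefore at least $J_{0,r}(f)$.

### 5) Size of the search space

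By (12),
$$\langle s_X,y\rangle=\big(1+O(1/n)\big)\sum_{j\in\mathcal S}\langle v_X,v_j\rangle-\beta k+o_{\mathbb P}(1).$$
We average over the random construction. Sample $K'=\lceil K(1+2/\nu)\rceil$ of the original $M'$ words in random order, and one further test word. With probability tending to one, the test word is kept and the sample contains at least $K$ kept words. The first $K$ of these form a uniform $\mathcal S$. By nonnegativity, the sum above is at most the corresponding sum over all $K'$ sampled words.

These $K'+1$ words are independent draws from the original ensemble. The numbers of sampled words matching the test word in each block are independent $\mathrm{Bin}(K',1/n_i)$ variables, and they converge in law to the $\Pi_i$. The terms involving $u_m$ or $o_m$ are nonnegative and have total expectation $o(1)$. The larger sum thus converges in law to $\sum_if_i^2\Pi_i$.

By the Portmanteau lemma, (3) holds on average over the outcomes satisfying (P1)–(P4). It therefore holds for one such outcome. ∎

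## References

[1] N. Mirhosseini, "Hemispherical concentration subset recovery in many-access Gaussian multiple-access channels," arXiv:2604.03987, 2026.

[2] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[3] X. Chen, T.-Y. Chen, and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, 2017.

[4] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[5] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions on sparsity pattern recovery," arXiv:0804.1839, 2008.

[6] M. I. Ivanitskiy, J. Jasper, E. J. King, and D. G. Mixon, "Towards a mathematical theory of superposition," arXiv:2608.27540, 2026.

[7] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inf. Theory*, 1962.

[8] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, 1977.

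[9] I. Balla, F. Dräxler, P. Keevash, and B. Sudakov, "Equiangular lines and spherical codes in Euclidean space," *Invent. Math.*, 2018.

[10] M. Ehler and K. A. Okoudjou, "Minimization of the probabilistic $p$-frame potential," *J. Statist. Plann. Inference*, 2012.

[11] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, 1974.

[12] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Adv. Neural Inf. Process. Syst.*, 2001.

[13] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[14] W. G. Brown, P. Erdős, and V. T. Sós, "Some extremal problems on $r$-graphs," in *New Directions in the Theory of Graphs*, 1973.

[15] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.
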